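\documentclass{article}

\usepackage{a4wide}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage[colorlinks=true,urlcolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\N}{{\mathbb N}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\e}{{\mathbf e}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\labelenumi}{(\roman{enumi})}

\title{Linear rates of asymptotic regularity and the growth of groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let a finitely generated group act by nonexpansive mappings on a $W$-hyperbolic space. We prove that
a linear rate of asymptotic regularity with respect to all generators can be guaranteed by some iteration if and only if
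the group is virtually cyclic, and a polynomial rate if and only if it is virtually nilpotent.
For $D$ commuting invertible isometries, a Halpern-type iteration reaches accuracy $\eps$ with
$O(\eps^{-D})$ evaluations, while every iteration built from evaluations and convex combinations needs
$\Omega(\eps^{-(D-2)}/\log^2(1/\eps))$.
\end{abstract}

\section{Introduction}

For a single nonexpansive mapping, the Halpern iteration produces a residual of order $1/n$ after $n$ evaluations.
This follows from a lemma of Sabach and Shtern \cite{SabSht17}. The sharp constant in Hilbert spaces is due to
Lieder \cite{Lie21}, and Contreras and Cominetti \cite{ConCom23} showed that no Mann iteration has a better order in
normed spaces; see \cite{BraComLee26,DumLeu26} for recent developments.
Cheval and Leu\c{s}tean \cite{CheLeu} used the same lemma to obtain linear rates for several Halpern-type iterations in
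$W$-hyperbolic spaces. One of their results concerns a whole family $(T_m)$: under a resolvent-type inequality, one
iteration is $T_m$-asymptotically regular, with a linear rate, for all $m$ simultaneously.

We ask which algebraic relations between mappings lead to such simultaneous rates, and we answer this question for groups.
Let $G$ be a group with a nonempty finite symmetric generating set $S$. A \emph{$G$-space} is a $W$-hyperbolic space on which $G$
acts by nonexpansive mappings, hence by isometries. These are not assumed to preserve convex combinations.
The residual of a point $x$ is
\[
\Delta(x)=\max_{s\in S}d(x,sx).
\]
A \emph{scheme} is a finite list of instructions, executed from a starting point $u$. Each instruction either forms a
convex combination of two available points or evaluates some $s\in S$ at an available point. The \emph{cost} of the
scheme is the number of evaluations. Let $\eps_G(n)$ be the infimum of those $\eps$ for which some scheme of cost at
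most $n$ returns a point $x$ with $\Delta(x)\le \eps M$, in every $G$-space and whenever $M\ge\sup_{g}d(u,gu)$.
If there is a common fixed point $p$, as is assumed in \cite{CheLeu}, one can take $M=2d(u,p)$.

\begin{theorem}\label{thm:main}
Let $G$ be a finitely generated group. The following hold, where $n\ge 2$ and $c,C>0$ depend only on $G$ and $S$.
\begin{enumerate}
\item $\eps_G(n)=O(1/n)$ if and only if $G$ is virtually cyclic.
\item $\eps_G(n)=O(n^{-a})$ for some $a>0$ if and only if $G$ is virtually nilpotent. If such a group has growth degree $D\geq 1$, then
$c\,n^{-2/D}\le \eps_G(n)\le C\,n^{-1/D}$.
\item If $G$ is virtually polycyclic but not virtually nilpotent, then $c/\log n\le\eps_G(n)\le C/\log n$.
\item If $G=\Z^D$ with $D\ge3$, then $c\,(n\log^2n)^{-1/(D-2)}\le\eps_G(n)\le C\,n^{-1/D}$.
\end{enumerate}
\end{theorem}

In particular, linear rates are impossible already for two commuting isometries. For each $G$ the lower bounds are proved in a single
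space, which has a common fixed point, and they hold for all points that can be reached there with $n$ evaluations.
They therefore also apply when the instructions are chosen adaptively or at random. Corollary~\ref{cor:banach}
transfers the theorem to nonexpansive mappings of convex subsets of Banach spaces. We do not determine
the exact exponent in (ii) and (iv) for $D\ge2$, except among Halpern-type iterations for torsion-free nilpotent groups.

Ishikawa \cite{Ish79} approximated common fixed points of commuting mappings on compact convex sets, without rates.
Actions on spaces with a conical bicombing, a notion close to $W$-hyperbolicity, were studied in
\cite{DesLan16,Bas18,Bas20}, mainly under equivariance or compactness hypotheses. Equivariance changes the answer.
If the action preserves convex combinations, then $x\mapsto d(x,sx)$ is convex, and for $\Z^D$ one gets a linear rate by running
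the Halpern iteration for each generator in turn, anchored at the previous output.

Our upper bounds rest on the Sabach--Shtern recurrence. The metric used for the lower bounds is modelled on the
recursive transport estimates of Bravo and Cominetti \cite{BraCom18} and on the nested distance of Pflug and Pichler
\cite{PflPic12}; Markov chains on the indices of an iteration also appear in \cite{BraCom18}. Averaging translates over a ball is the
argument of Coulhon and Saloff-Coste \cite{CouSal93}, and a birthday bound with exponent $2/D$ occurs in a
different model in \cite{Boy22}. The main new tool is the map into $\ell^2$ given by Lemma~\ref{lem:psi}.

\section{Preliminaries}

Let $(X,d)$ be a metric space and $W:X\times X\times[0,1]\to X$. We also denote $W(x,y,\lambda)$ by $(1-\lambda)x+\lambda y$.
Following \cite{Koh05}, $X$ is \emph{$W$-hyperbolic} if the conditions below hold for all values of the variables:
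\[
\begin{array}{ll}
\text{(W1)} & d(z,W(x,y,\lambda))\le(1-\lambda)d(z,x)+\lambda d(z,y),\\[1mm]
\text{(W2)} & d(W(x,y,\lambda),W(x,y,\lambda'))=|\lambda-\lambda'|\,d(x,y),\\[1mm]
\text{(W3)} & W(x,y,\lambda)=W(y,x,1-\lambda),\\[1mm]
\text{(W4)} & d(W(x,y,\lambda),W(x',y',\lambda))\le(1-\lambda)d(x,x')+\lambda d(y,y').
\end{array}
\]
In a $G$-space, each $f\in G$ gives another mapping that satisfies (W1)--(W4), namely
\[
W_f(x,y,\lambda)=fW(f^{-1}x,f^{-1}y,\lambda).
\]
These mappings are related by
\begin{equation}\label{eq:Wf}
gW_f(x,y,\lambda)=W_{gf}(gx,gy,\lambda).
\end{equation}

\begin{lemma}\label{lem:diam}
If $M\ge\sup_g d(u,gu)$, then the smallest convex $G$-invariant set $Y$ containing $u$ has diameter at most $M$.
\end{lemma}
\begin{proof}
If $Z$ is invariant, then $\{x\mid d(x,z)\le M\text{ for all }z\in Z\}$ is invariant, and it is convex by (W1).
Thus it includes $Y$ as soon as it contains $u$. Apply this first to $Z=Gu$ and then to $Z=Y$.
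\end{proof}

By running schemes of cost $1,2,4,\dots$ in succession, one obtains a single sequence $(x_n)$ such that $x_n$ is available after $n$
evaluations and is the output of a scheme with budget at least $n/4$. Hence $\eps_G(n)=O(1/n)$ means exactly that some iteration is
$s$-asymptotically regular for all $s\in S$ with a linear rate $\Phi(k)=\lceil CM(k+1)\rceil$, in the terminology of \cite{CheLeu}.
Changing $S$ alters costs and residuals only by bounded factors.

We write $|g|$ for the word length of $g$ and $V(r)$ for the number of $g\in G$ with $|g|\le r$. The triangle inequality gives
\begin{equation}\label{eq:word}
d(x,gx)\le |g|\,\Delta(x).
\end{equation}
Finite groups count as virtually cyclic. The letters $c,C$ denote positive constants that depend only on the group data and may
change from line to line. We use the following known facts.
\begin{itemize}
\item[(G1)] If $V$ is bounded by a polynomial, then $G$ is virtually nilpotent \cite{Gro81}. For a virtually nilpotent group,
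$c(r+1)^D\le V(r)\le C(r+1)^D$ for some $D\in\N$, its \emph{growth degree} \cite{Bas72,Gui73}. Subgroups of finite index have the same degree, and
$D\le1$ if and only if $G$ is virtually cyclic.
\item[(G2)] Finitely generated virtually nilpotent groups are virtually polycyclic. A virtually polycyclic group has a normal
subgroup $H$ of finite index with a series $1=H_0\lhd\dots\lhd H_m=H$ such that $H_i/H_{i-1}\cong\Z$; one can take $H=G$ if $G$ is torsion-free nilpotent \cite{Seg83}.
A virtually polycyclic group that is not virtually nilpotent has exponential growth \cite{Wol68}.
\item[(G3)] If $H$ is polycyclic and $\Sigma\subseteq H$ is finite, then for every $R\ge1$ the ball of radius $CR$ in $H$ includes a
nonempty set $F$ with $|F\setminus hF|\le|F|/R$ for all $h\in\Sigma$ (see \cite{Tes11}, and also \cite{Pit95}).
\end{itemize}

\section{Rates of asymptotic regularity}\label{sec:upper}

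In this section $G$ is virtually polycyclic, $H$ is as in (G2), $X$ is a $G$-space, $u\in X$ and $M\ge\sup_gd(u,gu)$.
By Lemma~\ref{lem:diam} we may assume that $X$ has diameter at most $M$.

Call $h\in H_i\setminus H_{i-1}$ positive if its image in $H_i/H_{i-1}\cong\Z$ is positive. Products of positive elements are positive.
For $g,g'\in G$, put $g<g'$ if $g^{-1}g'$ is a positive element of $H$. This partial order is invariant under left multiplication
and is total on each coset of $H$. If $H\neq 1$ and $\zeta$ is the positive generator of $H_1$, then $g\zeta$ is the immediate successor of $g$.

A \emph{chain} is a nonempty finite subset $F=\{f_0<\dots<f_{n-1}\}$ of a coset of $H$. Its length is
\[
\ell(F)=|f_0|+\sum_{k=1}^{n-1}|f_k^{-1}f_{k-1}|+|f_{n-1}|.
\]

\subsection{Halpern-type iteration along a chain}

Let $\alpha_k=1-\frac{2}{k+2}$. For a chain $F$ as above, define
\begin{equation}\label{eq:halpern}
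y_0=u,\qquad y_{k+1}=W_{f_k}(f_ku,y_k,\alpha_k),\qquad u_F=y_n.
\end{equation}
The points $x_k=f_{k-1}^{-1}y_k$ satisfy $x_1=u$ and
\[
x_{k+1}=(1-\alpha_k)u+\alpha_kT_kx_k,\qquad\text{where } T_k=f_k^{-1}f_{k-1}.
\]
This is the Halpern-type iteration for families studied in \cite{CheLeu}, and it computes $u_F$ at cost at most $\ell(F)$.
Since $y_1=f_0u$, it follows from \eqref{eq:Wf} that $gu_F=u_{gF}$ for all $g\in G$.

\begin{lemma}\label{lem:halpern}
If $E,F$ are chains in the same coset and $|E|=|F|$, then $d(u_E,u_F)\le 8M|F\setminus E|/|F|$.
\end{lemma}
\begin{proof}
We first show that removing one element $f_j$ from a chain with $n\ge2$ elements moves the output by at most $2M/(n+1)$.
Let $(y_k')$ be the iteration \eqref{eq:halpern} for the shorter chain and put $r_k=d(y_{k+1},y'_k)$.
As $y'_j=y_j$, we have $r_j\le(1-\alpha_j)M=2M/(j+2)$. For $j\le k\le n-2$, the points $y_{k+2}$ and $y'_{k+1}$ are formed with the
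same mapping $W_{f_{k+1}}$ and the same anchor. Hence (W4) and (W2) give the Sabach--Shtern recurrence
\[
r_{k+1}\le\alpha_{k+1}r_k+(\alpha_{k+1}-\alpha_k)M .
\]
Since $\frac{k+1}{k+3}\cdot\frac{2}{k+2}+\frac{2}{(k+2)(k+3)}=\frac2{k+3}$, we get $r_k\le2M/(k+2)$ by induction. The case $k=n-1$ is the claim.

If $|E\cap F|<|F|/2$, the lemma is trivial. Otherwise, pass from each of $E$ and $F$ to $E\cap F$ by
$|F\setminus E|$ removals. Each removal moves the output by at most $4M/|F|$.
\end{proof}

For $G=H=\Z^D$ with its standard generators and the lexicographic order, the chain $F=\{0,\dots,R-1\}^D$ thus gives $\Delta(u_F)\le 8M/R$ at cost $O(R^D)$.

\subsection{Almost equivariant midpoints}

For a chain $F$ with $n$ elements, let $\theta=2^{-1/n}$ and define, for $x,y\in X$,
\[
z_0=x,\qquad z_{k+1}=W_{f_k}(y,z_k,\theta),\qquad m_F(x,y)=z_n.
\]
By keeping track of $f_k^{-1}y$ and $f_k^{-1}z_k$, one computes $m_F(x,y)$ at cost at most $2\ell(F)$.
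We have $m_F(x,x)=x$ and, by \eqref{eq:Wf}, $g\,m_F(x,y)=m_{gF}(gx,gy)$.

\begin{lemma}
Let $E,F$ be chains in the same coset with $|E|=|F|$. For all $x,y,x',y'\in X$,
\begin{align}
d(m_F(x,y),m_F(x',y'))&\le\tfrac12d(x,x')+\tfrac12d(y,y'),\label{eq:mid1}\\
d(m_E(x,y),m_F(x,y))&\le 2\,\frac{|F\setminus E|}{|F|}\,d(x,y).\label{eq:mid2}
\end{align}
\end{lemma}
\begin{proof}
Applying (W4) $n$ times gives \eqref{eq:mid1}, because $\theta^n=1/2$. Each mapping $z\mapsto W_f(y,z,\theta)$ is nonexpansive,
fixes $y$ and moves $z$ by $(1-\theta)d(z,y)\le d(z,y)/n$. Omitting one factor from a composition of such mappings therefore changes its
value at $x$ by at most $d(x,y)/n$. To get \eqref{eq:mid2}, omit from both compositions the factors not indexed by $E\cap F$.
\end{proof}

\subsection{Finite extensions}

Let $\Gamma=G/H$ and $q=|\Gamma|$, and choose a representative $t_\gamma$ of each $\gamma\in\Gamma$. Fix a finite symmetric generating set
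$\Sigma$ of $H$ that contains all elements $t_{s\gamma}^{-1}st_\gamma$ with $s\in S$, $\gamma\in\Gamma$, and also $\zeta$ if $H\ne1$.
Suppose that for each $R\ge1$ we are given a chain $F_R\subseteq H$ with
\begin{equation}\label{eq:folner}
|F_R\setminus hF_R|\le|F_R|/R\quad\text{for all }h\in\Sigma .
\end{equation}
Then $st_\gamma F_R$ and $t_{s\gamma}F_R$ lie in the same coset, and each misses at most $|F_R|/R$ elements of the other.

\begin{lemma}\label{lem:extension}
Let $R\ge1$ and $\kappa=1-2^{-q}$. Let $J\in\N$ be least with $\kappa^J\le1/R$, and put $R_j=R\kappa^{j/2}$.
There is a scheme whose output satisfies $\Delta(x)\le CM/R$ and whose number of instructions is at most
\[
C\Big(1+\ell(F_R)+\sum_{j<J}\big(1+\ell(F_{R_j})\big)\Big).
\]
\end{lemma}
\begin{proof}
Note that $R_j\ge1$ for $j<J$. The scheme maintains a family $(p_\gamma)_{\gamma\in\Gamma}$, for which we put
\[
a=\max_{s\in S,\,\gamma\in\Gamma}d(sp_\gamma,p_{s\gamma}),\qquad b=\max_{\gamma,\gamma'\in\Gamma}d(p_\gamma,p_{\gamma'}).
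\]
Initially $p_\gamma=u_{t_\gamma F_R}$, so $b\le M$ and, by Lemma~\ref{lem:halpern}, $a\le8M/R$.
Round $j$, for $0\le j<J$, consists of $q$ steps, one for each $\sigma\in\Gamma$. The step for $\sigma$ replaces, simultaneously for all $\gamma$,
\[
p_\gamma\quad\text{by}\quad m_{t_\gamma F_{R_j}}(p_\gamma,p_{\gamma\sigma}).
\]
The image of the new $p_\gamma$ under $s$ is $m_{st_\gamma F_{R_j}}(sp_\gamma,sp_{\gamma\sigma})$. By \eqref{eq:mid1} and \eqref{eq:mid2},
a step increases $a$ by at most $2b/R_j$ and does not increase $b$.

Let $(p_\gamma)$ and $(p'_\gamma)$ be the families before and after a round. By \eqref{eq:mid1} with $x'=y'=w$,
\[
d(p'_\gamma,w)\le\sum_{\rho\in\Gamma}\lambda_{\gamma\rho}\,d(p_\rho,w)\quad\text{for all }w\in X.
\]
Here $(\lambda_{\gamma\rho})$ is a product of the $q$ matrices $(I+U_\sigma)/2$, where $U_\sigma$ is the permutation matrix of $\gamma\mapsto\gamma\sigma$.
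It is stochastic, and all its entries are at least $2^{-q}$. Using the inequality twice, we get
\[
d(p'_\gamma,p'_{\gamma'})\le\Big(1-\sum_\rho\lambda_{\gamma\rho}\lambda_{\gamma'\rho}\Big)b\le\kappa b .
\]
Thus $b\le\kappa^jM$ during round $j$. After the last round, any of the points $p_\gamma$ satisfies
\[
\Delta(p_\gamma)\le a+b\le\frac{8M}R+\sum_{j<J}\frac{2q\kappa^jM}{R_j}+\frac MR\le\Big(9+\frac{2q}{1-\sqrt\kappa}\Big)\frac MR .
\]
The count of instructions follows from $\ell(tF)\le\ell(F)+2|t|$ and $|F|\le\ell(F)+1$.
\end{proof}

\begin{proposition}\label{prop:upper}
Let $G$ be virtually polycyclic and $n\geq 2$. Then $\eps_G(n)\le C/\log n$. If $G$ is virtually nilpotent of growth degree $D\ge1$, then
$\eps_G(n)\le Cn^{-1/D}$. If $G$ is finite, then $\eps_G(n)\le Ce^{-cn}$.
\end{proposition}
\begin{proof}
We apply Lemma~\ref{lem:extension}, in which $J\le C(1+\log R)$. The sets given by (G3) have $\ell(F_R)\le e^{CR}$, which yields the first bound.
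If $G$ is finite, then $H=F_R=\{1\}$, which yields the last one.

Let $G$ be virtually nilpotent with $D\ge1$, and let $B_r$ be the ball of radius $r$ in $H$ with respect to $\Sigma$. By (G1), there is $A>1$ with
$|B_{2k}|\le A|B_k|$ for all $k$. Take $k=\lceil2R\log A\rceil$. Then some integer $r\in[k,2k)$ satisfies
\[
|B_{r+1}|\le A^{1/k}|B_r|\le(1+1/R)|B_r| .
\]
Put $F_R=B_r$. Then \eqref{eq:folner} holds, and $f\zeta\in F_R$ for all but at most $|F_R|/R$ elements $f\in F_R$.
If $f\zeta\in F_R$, the step from $f$ to the next element of the chain has length $|\zeta|$. All other terms of $\ell(F_R)$ are at most $CR$.
Hence $\ell(F_R)\le C(|F_R|+R)\le CR^D$. The number of instructions is at most $CR^D\sum_j\kappa^{jD/2}\le CR^D$, as required.
\end{proof}

If $G$ is torsion-free nilpotent, then $H=G$ and the iteration \eqref{eq:halpern} alone attains the order $n^{-1/D}$.
No iteration of this form does better. Indeed, let $G$ act by translations on its finitely supported probability measures, with the
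total variation distance, and let $u=\delta_1$. After $n$ steps of a Halpern-type iteration, with any parameters and any $T_k\in G$, the iterate and its translates have at most $n+1$ atoms.
For such a measure $\mu$,
\[
\sum_{g\in G}\big(1-d(\mu,g\mu)\big)=\sum_{h,h'\in G}\min\{\mu(h),\mu(h')\}\le n+1 .
\]
By \eqref{eq:word}, $V(r)\le2(n+1)$ whenever $r\Delta(\mu)\le1/2$, so $\Delta(\mu)\ge cn^{-1/D}$.
This argument does not apply to general schemes, which can double the support with each evaluation.

\section{Lower bounds}

In this section $G$ is any finitely generated group. We denote by $\cP(Z)$ the set of finitely supported probability measures on a set $Z$.

\subsection{A space of trees}

A \emph{leaf} is an element of $G\cup\{\infty\}$. A \emph{node} is a pair $(g,\mu)$, where $g\in G$ is its \emph{label} and $\mu$ is a finitely supported
probability measure on previously constructed leaves and nodes. A \emph{tree} is a leaf or a node. Leaves have height $0$, and the height of $(g,\mu)$ is one more
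than the largest height in the support of $\mu$. The group acts on leaves by left multiplication, fixing $\infty$, and on nodes by
$h(g,\mu)=(hg,h_*\mu)$.

We define $d(x,y)\in[0,1]$ by recursion on the sum of the heights. For two leaves, $d(x,y)$ is $0$ if $x=y$ and $1$ otherwise. In all other cases,
$d(x,y)$ is the least of those among the following numbers that are defined:
\[
\begin{array}{lll}
\text{(L)} & \int d(x',y)\,d\mu(x'), & \text{if }x=(g,\mu);\\[1mm]
\text{(R)} & \int d(x,y')\,d\nu(y'), & \text{if }y=(h,\nu);\\[1mm]
\text{(J)} & \min_\pi\int d(x',y')\,d\pi(x',y'), & \text{if }x=(g,\mu)\text{ and }y=(g,\nu)\text{ have the same label}.
\end{array}
\]
In (J), $\pi$ ranges over the couplings of $\mu$ and $\nu$.

\begin{lemma}
The function $d$ is a $G$-invariant pseudometric.
\end{lemma}
\begin{proof}
Symmetry, invariance and $d(x,x)=0$ are immediate by induction. We prove $d(x,z)\le d(x,y)+d(y,z)$ by induction on the sum of the three heights.
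If $d(x,y)$ is given by (L), then
\[
d(x,z)\le\int d(x',z)\,d\mu(x')\le\int d(x',y)\,d\mu(x')+d(y,z)=d(x,y)+d(y,z).
\]
The case in which $d(y,z)$ is given by (R) is symmetric. Suppose that neither case occurs. If $y$ is a leaf, then so are $x$ and $z$, and the inequality is clear.

Let $y=(g,\nu)$. Then $d(x,y)$ is the integral of $d$ over a coupling of some $\mu$ with $\nu$, where either $\mu=\delta_x$ (rule (R)) or $x=(g,\mu)$ (rule (J)).
Likewise, $d(y,z)$ is the integral of $d$ over a coupling of $\nu$ with some $\rho$, where either $\rho=\delta_z$ or $z=(g,\rho)$.
Glue the two couplings along $\nu$ to obtain a random triple $(x',y',z')$. In each of the four cases $d(x,z)\le\mathbb E\,d(x',z')$, either trivially or by
(L), (R) or (J). Since $y'$ has smaller height than $y$, the induction hypothesis gives $\mathbb E\,d(x',z')\le d(x,y)+d(y,z)$.
\end{proof}

From now on, $X$ is the metric space obtained by identifying trees at distance $0$, and $u$ is the leaf $1$. By (J), the formula $\beta(\mu)=(1,\mu)$
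defines a mapping $\beta:\cP(X)\to X$. By (L) and (J),
\begin{equation}\label{eq:beta}
\beta(\delta_x)=x,\qquad d(\beta(\mu),\beta(\nu))\le\int d\,d\pi\quad\text{for every coupling $\pi$ of $\mu$ and $\nu$.}
\end{equation}
Put $W(x,y,\lambda)=\beta((1-\lambda)\delta_x+\lambda\delta_y)$, as in \cite[Lemma~2.5]{Bas20}. Then (W3) is obvious, and \eqref{eq:beta} gives (W1), (W4) and
the inequality $\le$ in (W2). Equality in (W2) follows from the triangle inequality, because the path $W(x,y,\cdot)$ joins $x$ to $y$.
Thus $X$ is a $G$-space of diameter $1$, and $\infty$ is a common fixed point.

Let $(\e_a)$ be the standard basis of $\ell^2(G\cup\{\infty\})$, on which $G$ acts by $g\e_a=\e_{ga}$.

\begin{lemma}\label{lem:psi}
There is a $G$-equivariant mapping $\Psi$ from $X$ to the nonnegative unit vectors of $\ell^2(G\cup\{\infty\})$ with the following properties:
\begin{enumerate}
\item $\Psi(u)=\e_1$, and $\Psi(\beta(\mu))-\int\Psi\,d\mu$ is a nonnegative multiple of $\e_1$ for all $\mu\in\cP(X)$;
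\item $\ip{\Psi(x)}{\Psi(y)}\ge1-d(x,y)$ for all $x,y\in X$.
\end{enumerate}
\end{lemma}
\begin{proof}
For a leaf $a$, let $\Psi(a)=\e_a$. For $x=(g,\mu)$, let $f=\int\Psi\,d\mu$ and let $\sigma\ge0$ be given by
\[
\sigma^2=1-\|f\|^2=\int\|\Psi-f\|^2\,d\mu .
\]
Let $\Psi(x)$ be the vector obtained from $f$ by raising the coordinate $f(g)$ to $\sqrt{f(g)^2+\sigma^2}$.
This defines an equivariant mapping from trees to nonnegative unit vectors, and (i) holds.

We prove (ii) for trees by induction on the sum of the heights. It is clear for two leaves. If $d(x,y)$ is given by (L), then, as $\Psi(x)\ge f$ coordinatewise,
\[
\ip{\Psi(x)}{\Psi(y)}\ge\int\ip{\Psi(x')}{\Psi(y)}\,d\mu(x')\ge1-d(x,y).
\]
Rule (R) is symmetric. Suppose that $d(x,y)$ is given by (J), with label $g$ and optimal coupling $\pi$, and let $f',\sigma'$ be the data associated with $y$.
Two applications of the Cauchy--Schwarz inequality give
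\begin{align*}
\ip{\Psi(x)}{\Psi(y)}&=\ip f{f'}-f(g)f'(g)+\sqrt{f(g)^2+\sigma^2}\sqrt{f'(g)^2+\sigma'^2}\ \ge\ \ip f{f'}+\sigma\sigma'\\
&\ge\ip f{f'}+\int\ip{\Psi(x')-f}{\Psi(y')-f'}\,d\pi=\int\ip{\Psi(x')}{\Psi(y')}\,d\pi ,
\end{align*}
and the last integral is at least $1-d(x,y)$. Finally, (ii) shows that $\Psi(x)=\Psi(y)$ when $d(x,y)=0$, so $\Psi$ is well defined on $X$.
\end{proof}

Put $x_0=u$ and $s_0=1$. We call $x\in X$ \emph{$n$-reachable} if there are $s_1,\dots,s_n\in S$ and points $x_1,\dots,x_{n+1}=x$ such that each $x_v$ belongs to the smallest set
that is closed under $\beta$ and contains $s_jx_j$ for all $j<v$. The output of any scheme of cost at most $n$ is $n$-reachable: take for
$x_1,\dots,x_n$ the points at which the evaluations are made. By Lemma~\ref{lem:psi}(i), the vectors $\psi_v=\Psi(x_v)$ satisfy
\begin{equation}\label{eq:rec}
\psi_v=a_v\e_1+\sum_{j<v}p_{vj}\,s_j\psi_j\qquad(0\le v\le n+1),
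\end{equation}
where $a_0=1$, $a_v\in[0,1]$, and $(p_{vj})_{j<v}$ is a probability vector for $v\ge1$. In particular, they are supported in $G$.
For $\psi=\Psi(x)$, Lemma~\ref{lem:psi}(ii) and \eqref{eq:word} give
\begin{equation}\label{eq:corr}
\ip{\psi}{g\psi}\ge1-|g|\,\Delta(x)\quad\text{for all }g\in G.
\end{equation}

\subsection{Growth}

\begin{lemma}\label{lem:weight}
Let $x$ be $n$-reachable, $\psi=\Psi(x)$, and let $\omega:\N\to[0,\infty)$ be nondecreasing with $\omega(0)=0$. Then
\[
\sum_{g\in G}\psi(g)\,\omega(|g|)\le nA,\qquad\text{where } A=\Big(\sum_{|g|\le n}\big(\omega(|g|+1)-\omega(|g|)\big)^2\Big)^{1/2}.
\]
\end{lemma}
\begin{proof}
Put $\Lambda(f)=\sum_gf(g)\omega(|g|)$. Say that $f$ has level $k$ if it is supported in the ball of radius $k$ and $\Lambda(f)\le kA$.
The vector $s_0\psi_0=\e_1$ has level $0$. If $s_j\psi_j$ has level $j$ for all $j<v$, then $\psi_v$ has level $v-1$, by \eqref{eq:rec} and $\omega(0)=0$.
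For $v\le n$, the Cauchy--Schwarz inequality and $\|\psi_v\|=1$ give $\Lambda(s_v\psi_v)\le\Lambda(\psi_v)+A$, so $s_v\psi_v$ has level $v$.
By induction, $\psi=\psi_{n+1}$ has level $n$.
\end{proof}

\begin{proposition}\label{prop:growth}
Let $n\ge2$, let $x$ be $n$-reachable, and let $r\ge0$ satisfy $r\Delta(x)\le1/2$. Then $V(r)\le2(n+1)^2$.
If $G$ is virtually nilpotent of growth degree $2$, then $V(r)\le Cn^2/\log n$.
\end{proposition}
\begin{proof}
Let $\psi=\Psi(x)$. Since $\psi\ge0$, we get from \eqref{eq:corr} that
\[
\tfrac12V(r)\le\sum_{g\in G}\ip\psi{g\psi}=\|\psi\|_1^2 .
\]
Lemma~\ref{lem:weight} with $\omega(k)=\min\{k,1\}$ gives $\|\psi\|_1\le n+1$, which proves the first claim.
For the second, take $\omega(k)=\sum_{i=1}^k1/i$. Summing over dyadic annuli, we get $A^2\le C\log n$. Moreover, $\omega(k)\ge\frac12\log n$ for $k>\sqrt n$. Therefore
\[
\|\psi\|_1\le\sum_{|g|\le\sqrt n}\psi(g)+\frac{2nA}{\log n}\le V(\sqrt n)^{1/2}+\frac{2nA}{\log n}\le\frac{Cn}{\sqrt{\log n}} .\qedhere
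\]
\end{proof}

\subsection{Commuting isometries}

Let $G=\Z^D$ with its standard generators. For a finitely supported function $f$ on $G$, write $\hat f(\xi)=\sum_gf(g)e^{2\pi i\xi\cdot g}$.
If $\Delta(x)$ is small, then $\Psi(x)$ is concentrated at low frequencies. We bound the mass that the recursion \eqref{eq:rec} can place there.
The first step is a fact about Markov chains.

\begin{lemma}\label{lem:markov}
Let $N\ge3$ and $k\ge1$. Let $0\le Q_{vj}\le P_{vj}$ for $0\le j<v\le N-1$, with $\sum_jP_{vj}\le1$ for all $v$.
Consider the Markov chain that starts at $N-1$, moves from $v$ to $j$ with probability $Q_{vj}$, and stops with the remaining probability.
Let $b_v$ be the probability that it visits $v$, and assume that $B=\sum_vb_v\ge6k^2\log N$. Then
\[
\sum_{(v,j)\in\mathcal E}Q_{vj}^2\ge\frac{B}{2e^{6}},\qquad\text{where }\ \mathcal E=\Big\{(v,j)\ \Big|\ Q_{vj}\ge\Big(1-\frac1{2k^2}\Big)P_{vj}\Big\}.
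\]
\end{lemma}
\begin{proof}
We have $\sum b_vQ_{vj}=B-1$ and $\sum b_vP_{vj}\le B$, so $\sum b_v(P_{vj}-Q_{vj})\le1$. Outside $\mathcal E$ we have $Q_{vj}\le2k^2(P_{vj}-Q_{vj})$.
Put $\pi_{vj}=b_vQ_{vj}$ on $\mathcal E$ and $\pi_{vj}=0$ elsewhere. Then
\[
B':=\sum\pi_{vj}\ge B-1-2k^2\ge B-3k^2\ge B/2 .
\]
Below we omit the indices with $b_v=0$ and the pairs with $\pi_{vj}=0$. Let $\tau_{vj}=\sum_{j\le i<v}b_i$ and $w_{vj}=b_vb_je^{-\tau_{vj}}$. Then
\begin{equation}\label{eq:split}
\sum\pi_{vj}\log\frac{\pi_{vj}}{b_v^2}=\sum\pi_{vj}\log\frac{\pi_{vj}}{w_{vj}}-\sum\pi_{vj}\tau_{vj}+\sum\pi_{vj}\log\frac{b_j}{b_v}.
\end{equation}
We show that each of the three terms on the right is at least $-B$.

For fixed $v$, the sum $\sum_jb_je^{-\tau_{vj}}$ is bounded by $\int_0^\infty e^{-t}dt=1$. Hence $\sum w_{vj}\le B$, and by the log-sum inequality the first term is
at least $B'\log(B'/B)\ge-B$.

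For each $i$, the Markov chain jumps at most once from an index greater than $i$ to an index at most $i$. Hence
$\sum\pi_{vj}\tau_{vj}=\sum_ib_i\sum_{j\le i<v}\pi_{vj}\le B$.

Let $l_v=b_v-\sum_j\pi_{vj}$, so that $0\le l_v\le b_v$ and $\sum_v l_v=B-B'\le3k^2$. Since $\sum_v\pi_{vj}\le b_j\le1$, the third term is at least $-\sum_vl_v\log(1/b_v)$, and
\[
\sum_vl_v\log\frac1{b_v}\le\sum_v\Big(l_v\log N+\frac{l_v}{Nb_v}\Big)\le3k^2\log N+1\le B .
\]

Thus the left side of \eqref{eq:split} is at least $-3B$, and Jensen's inequality yields
\[
\sum_{(v,j)\in\mathcal E}Q_{vj}^2\ge\sum\pi_{vj}\,\frac{\pi_{vj}}{b_v^2}\ge B'e^{-3B/B'}\ge\frac B{2e^6}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:fourier}
Let $n,k\ge1$ be integers, $N=n+2$ and $I=[-\frac1{2k},\frac1{2k}]^D$. If $x$ is $n$-reachable and $\psi=\Psi(x)$, then
\[
\int_I|\hat\psi(\xi)|^2\,d\xi\le C\,k^{2-D}N\log^2N .
\]
\end{lemma}
\begin{proof}
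Consider the random walk on $\{0,\dots,n+1\}$ that moves from $v$ to $j$ with probability $p_{vj}$ and ends at $0$.
A move to $j$ adds $s_j$ to the \emph{displacement} of the walk, which is initially zero. By \eqref{eq:rec}, $\psi_v(g)$ is the expected sum of $a_j$ over the
indices $j$ that the walk started at $v$ visits with displacement $g$.

Fix $\lambda\in(0,1]$, and mark each index $j$ independently with probability $\lambda a_j$. For $j<v$, let $K_{vj}(g)$ be the probability that, for the walk started at $v$,
the first marked index after $v$ is $j$ and is reached with displacement $g$. Regard $K$ as a matrix whose entries are multiplied by convolution.
Counting the marked visits and using the Markov property, we obtain
\begin{equation}\label{eq:renewal}
\lambda\psi_v=\lambda a_v\e+\sum_{m\ge1}\sum_j(K^m)_{vj},
\end{equation}
where $\e$ is the basis vector at the identity. All terms are nonnegative and $\|\psi_v\|=1$. Keeping only $m=1$, we get $\sum_j\|K_{vj}\|^2\le\lambda^2$ for each $v$. By Parseval's identity,
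\begin{equation}\label{eq:HS}
\int_I\sum_{v,j}|\hat K_{vj}(k\xi)|^2\,d\xi=k^{-D}\sum_{v,j}\|K_{vj}\|^2\le k^{-D}\lambda^2N .
\end{equation}

Let $L=6k^2\log N$, and suppose that $\lambda|\hat\psi(\xi)|\ge L$. Put $P_{vj}=\hat K_{vj}(0)$ and $Q_{vj}=|\hat K_{vj}(\xi)|$.
Taking Fourier transforms in \eqref{eq:renewal} with $v=n+1$, we see that the number $B$ of Lemma~\ref{lem:markov} satisfies
\[
B=1+\sum_{m\ge1}\sum_j(Q^m)_{n+1,j}\ge\lambda|\hat\psi(\xi)|\ge L .
\]
If $\varphi$ is an argument of $\hat K_{vj}(\xi)$, then the inequality $1-\cos kt\le k^2(1-\cos t)$ gives
\[
|\hat K_{vj}(k\xi)|\ge\sum_gK_{vj}(g)\cos\big(k(2\pi\xi\cdot g-\varphi)\big)\ge P_{vj}-k^2(P_{vj}-Q_{vj}).
\]
For $(v,j)\in\mathcal E$ this is at least $P_{vj}/2\ge Q_{vj}/2$. By Lemma~\ref{lem:markov}, the integrand in \eqref{eq:HS} is therefore at least $cL$ at $\xi$.
Choosing $\lambda=L/t$, we conclude that
\[
\operatorname{vol}\{\xi\in I\mid|\hat\psi(\xi)|\ge t\}\le C\,k^{-D}LN\,t^{-2}\qquad\text{for all }t\ge L .
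\]
Finally, $|\hat\psi|\le\|\psi\|_1\le N$ by Lemma~\ref{lem:weight}. Integrating the distribution function against $2t\,dt$ gives
\[
\int_I|\hat\psi|^2\le k^{-D}\min\{L,N\}^2+Ck^{-D}LN\log N\le Ck^{2-D}N\log^2N .\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:abelian}
If $D\ge3$, $n\ge2$ and $x$ is $n$-reachable, then $\Delta(x)\ge c\,(n\log^2n)^{-1/(D-2)}$.
\end{proposition}
\begin{proof}
Let $\psi=\Psi(x)$, and let $k\ge1$ be an integer with $4Dk\Delta(x)\le1$. By \eqref{eq:corr}, for $m\in\N$ and $1\le j\le D$,
\[
\int_{[-1/2,1/2]^D}|\hat\psi(\xi)|^2\big(1-\cos2\pi m\xi_j\big)\,d\xi\le m\Delta(x).
\]
Average over $0\le m<2k$. For $1/(2k)<|\xi_j|\le1/2$, the average of $\cos2\pi m\xi_j$ is at most $1/(2k|\sin\pi\xi_j|)\le1/2$.
So the integral of $|\hat\psi|^2$ over this region is at most $2k\Delta(x)$. Summing over $j$, we get $\int_I|\hat\psi|^2\ge1/2$, and Lemma~\ref{lem:fourier} gives
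$k^{D-2}\le Cn\log^2n$. Consequently, $\Delta(x)>1/(4Dk)$ for the least integer $k$ that violates this last inequality.
\end{proof}

\section{Classification of the rates}

\subsection{$W$-hyperbolic spaces}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
All upper bounds are given by Proposition~\ref{prop:upper}. The space of trees has diameter $1$, so Proposition~\ref{prop:growth} shows that
\begin{equation}\label{eq:final}
V(r)\le2(n+1)^2\qquad\text{whenever }r\,\eps_G(n)<1/2 .
\end{equation}
If $\eps_G(n)=O(n^{-a})$ with $a>0$, then $V$ is bounded by a polynomial, and $G$ is virtually nilpotent by (G1). The lower bounds in (ii) and (iii) follow from \eqref{eq:final}
together with $V(r)\ge cr^D$ and $V(r)\ge c\,e^{cr}$, respectively. The lower bound in (iv) is Proposition~\ref{prop:abelian}.

Suppose finally that $\eps_G(n)=O(1/n)$. By (ii), $G$ is virtually nilpotent with $D\le2$. If $D=2$, the second part of Proposition~\ref{prop:growth} gives
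$\eps_G(n)\ge c\sqrt{\log n}/n$, a contradiction. Hence $D\le1$, and $G$ is virtually cyclic.
\end{proof}

\subsection{Convex subsets of Banach spaces}

Let $Z$ be a bounded closed convex subset of a Banach space. As is usual for semigroups, a \emph{nonexpansive representation} of $G$ on $Z$ is a family of nonexpansive mappings
$T_g:Z\to Z$ with $T_gT_h=T_{gh}$. The mapping $T_1$ is then a retraction, not necessarily the identity.

\begin{corollary}\label{cor:banach}
Theorem~\ref{thm:main} remains true if $\eps_G(n)$ is defined by means of nonexpansive representations, with $M=\operatorname{diam}Z$ and $\Delta(x)=\max_{s\in S}\|x-T_sx\|$.
The lower bounds hold for a representation that has a common fixed point.
\end{corollary}
\begin{proof}
The set $T_1(Z)$ with $W(x,y,\lambda)=T_1((1-\lambda)x+\lambda y)$ is a $G$-space. We run the schemes of Section~\ref{sec:upper} in it, starting from $T_1u$.
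Since $T_1=T_sT_{s^{-1}}$, each instruction takes at most two evaluations. Lemma~\ref{lem:extension} counts all instructions, so the upper bounds persist.

For the lower bounds, let $X$ be the space of trees. By Kantorovich--Rubinstein duality, $\cP(X)$ with the $1$-Wasserstein distance is affinely isometric to a convex subset of a
Banach space. Its closure $Z$ has diameter $1$. By \eqref{eq:beta}, the formula $T_g\mu=\delta_{g\beta(\mu)}$ extends by continuity to a nonexpansive representation on $Z$, which fixes $\delta_\infty$.
If $\mu$ is obtained from $\delta_u$ by convex combinations and by evaluations at $\mu_1,\dots,\mu_n$, then $\beta(\mu)$ is $n$-reachable, as witnessed by $x_v=\beta(\mu_v)$.
Moreover, $\|\mu-T_s\mu\|\ge d(\beta(\mu),s\beta(\mu))$ by \eqref{eq:beta}. Thus Propositions~\ref{prop:growth} and~\ref{prop:abelian} apply as before.
\end{proof}

\end{document}
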